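# Reviewer selection in a network-based rating system and the price of bribery-proofness

Claude

*Autonomous unpublished manuscript*

## Abstract

In the personalised rating system of Grandi and Turrini, each customer sees the average evaluation of her neighbours in a social network. Bribery is known to be unprofitable once the cost of bribing a customer reaches her degree. We determine how far this cost can be lowered by choosing whose evaluations count. We assume that bribes have a linear price, that the chosen customers vote and all others are ignored, and that the briber knows the network and the choice.

If every customer must see an evaluation, the least uniform price that deters bribery is, in the worst case, between $\sqrt{2\Delta}-3$ and $\sqrt{2\Delta}$ for maximum degree $\Delta$, and $(1+o(1))\sqrt[3]{(\pi^2/6-1)n}$ for $n$ customers. For uniform prices up to $n^{1/3-\delta}$, with $\delta>0$ fixed, we find the asymptotic worst-case number of customers who must be left with no evaluation to see. A single polynomial-time algorithm attains all the upper bounds.

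## 1 Introduction

Suppose you run a review site on which people see only what their friends think of a restaurant. One member has a thousand friends, most of whom know nobody else, so a free dinner for her is an excellent investment for any owner. You decide to stop counting her reviews. Now the remaining reviews carry more weight, and some of their authors become worth a dinner too. You stop counting those as well. When you have finished, does everybody still have something to read?

Grandi and Turrini [2016] introduced this system, called $\mathbb P$-rating, as an alternative to the global average, or $\mathbb O$-rating. They show that an owner who knows the network can profit from bribes. They conclude that this stops if bribing each customer costs at least the size of her neighbourhood. When everyone votes, a star shows that this condition is tight up to a factor of two. However, the star is easily repaired by ignoring its centre. We ask how much such repairs can achieve on an arbitrary network.

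**Our contribution** We let the site choose the set of voters, called the *panel*, and we let it cost $D$ to raise an evaluation by one unit. Customers outside the panel are ignored even if bribed, and the owner knows both the network and the panel. A customer is *served* if her neighbourhood contains a voter. We prove three pairs of matching bounds.

1. Every network of maximum degree $\Delta$ has a bribery-proof panel serving everyone at price $\sqrt{2\Delta}$. For each $\Delta\ge5$, some tree with degrees at most $\Delta$ has none at price $\sqrt{2\Delta}-3$ (Theorem 5).

2. On networks with $n$ customers, the worst-case price needed to serve everyone is asymptotic to $\sqrt[3]{(\pi^2/6-1)n}\approx0.864\,n^{1/3}$ (Theorem 7).

3. At price $\kappa\ln n$, the worst-case fraction of customers who must remain unserved tends to $1$ if $\kappa\le1$. If $\kappa\ge1$, it tends to
$$\varphi(\kappa)=\frac1{\kappa^2+(\kappa-1)\sqrt{\kappa^2+2\kappa}}.$$
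When $D/\ln n\to\infty$ and $D\le n^{1/3-\delta}$ for a fixed $\delta>0$, the fraction is asymptotic to $\ln^2(n/D^3)/(2D^2)$ (Theorem 11).

The lower bounds hold for every set of voters, whether it is chosen by the site or results from abstention.

**Related research lines** Our question comes from the first of the following areas, and our basic tools from the other two.

- **Bribery in rating systems.** The model, the influence weights and the linear sufficient cost are due to Grandi and Turrini [2016]. Grandi, Stewart and Turrini [2018a, 2018b] prove that optimal bribery with non-voters is NP-complete. Zhou et al. [2019] study competing sellers, and Saúde et al. [2020] study reputation-based rankings. We know of no earlier sublinear guarantee for $\mathbb P$-rating on all networks, nor of a growing lower bound that holds for all sets of voters.

- **Cost sharing and cores.** Influence weights are Shapley values of a coverage game, which Michalak et al. [2013] use as a centrality measure. Our algorithm is therefore the Shapley mechanism of Moulin and Shenker [2001], with prices in place of bids. It is also a generalised core computation in the sense of Batagelj and Zaveršnik [2002]. Lemma 2 is the standard property of these procedures, and Lemma 3 is the harmonic accounting used to bound their efficiency loss [Roughgarden and Sundararajan, 2009]. That accounting bounds the number of deleted customers. Our results concern when, and how often, an *entire neighbourhood* is deleted.

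- **Hard instances for greedy algorithms.** The ladders of Section 4.2 adapt the harmonic bipartite graphs used against greedy covering algorithms, which go back to Johnson [1974].

**Paper structure** Section 2 gives the model and Section 3 the optimal panel. Section 4 determines the price of serving everyone. Section 5 treats lower prices, and Section 6 concludes.

## 2 Basic setup

We use the model of Grandi and Turrini [2016], with the customer prices suggested in their discussion of it.

### 2.1 Customers and panels

A set $C$ of $n$ customers is connected by an undirected network $E$. The neighbourhood $N(c)$ contains $c$ itself, and $\deg(c)=|N(c)|$. We write $H_r=\sum_{i=1}^r1/i$, with $H_0=0$ and $H=H_n$, and $x^+=\max\{x,0\}$.

A *panel* is a set $V\subseteq C$, whose members submit evaluations $\mathit{eval}:V\to[0,1]$. A customer $k$ is *served* if $N(k)\cap V\neq\emptyset$. Her $\mathbb P$-rating is then the average of $\mathit{eval}$ over $N(k)\cap V$. A panel is *complete* if it serves everyone, which is the standing assumption of the original model.

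### 2.2 Utilities and strategies

The restaurant's income is the sum of the ratings of the served customers. Each customer has a *price* $D_c>0$. The price is *uniform* if $D_c=D$ for all $c$.

A *strategy* is a function $\sigma:V\to[0,\infty)$ whose total does not exceed the initial income. It changes the evaluation of $c$ to $\min\{1,\mathit{eval}(c)+\sigma(c)/D_c\}$. Its *revenue* is the increase in income minus $\sum_c\sigma(c)$. A panel is *bribery-proof* if no strategy has positive revenue, whatever the evaluations.

**Definition 1.** The *influence weight* of $c\in V$ is
$$w_c^V=\sum_{k\in N(c)}\frac1{|N(k)\cap V|}.$$
The panel $V$ is *safe* if $w_c^V\le D_c$ for all $c\in V$.

**Lemma 1.** *A safe panel is bribery-proof. An unsafe panel admits a profitable strategy whenever all evaluations lie in $(0,1)$.*

*Proof.* Exchanging the order of summation shows that the income is $\sum_{c\in V}w_c^V\mathit{eval}(c)$. So the revenue is at most $\sum_{c\in V}(w_c^V/D_c-1)\sigma(c)$, with equality if no evaluation is truncated at $1$. This proves the first claim. For the second, the budget is positive, and a small enough bribe to a voter with $w_c^V>D_c$ is profitable. ∎

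**Definition 2.** The least uniform price at which $E$ has a complete bribery-proof panel is
$$\mathrm{price}(E)=\min_{V\text{ complete}}\ \max_{c\in V}w_c^V.$$

**Example 1.** Let $E$ be a star. If everyone votes, the centre has weight $(n-1)/2+1/n$. If only the leaves vote, everyone is still served and each voter has weight $1+1/(n-1)$.

**Discussion** Since $w_c^V\le\deg(c)$, prices $D_c\ge\deg(c)$ make every panel safe. This is the counterpart of Grandi and Turrini's condition.

One may instead keep the unit price at $1$ and charge a fee $F$ for each bribed customer. For complete panels with $n\ge3(F+1)$, bribery-proofness is then equivalent to safety at price $F+1$. Sufficiency follows as in Lemma 1. For necessity, let $w_c^V>F+1$. If $w_c^V\le n-F-1$, give $c$ evaluation $0$ and the other voters $1$. Otherwise give all voters $1/2$. In both cases, raising $c$ to $1$ is affordable and profitable.

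Our upper bounds require that the chosen customers vote and that bribes cannot enlarge the panel. The lower bounds require neither assumption. They are specific to $\mathbb P$-rating, and do not cover rules that weight a customer's voting neighbours unequally.

## 3 The largest safe panel

In this section we recall why a greedy procedure finds the best panel, and set up its analysis.

> **Algorithm 1: The core**
>
> **Input:** A network $E$ and prices $(D_c)_{c\in C}$
>
> 1. Set $X=C$.
> 2. While some $c\in X$ has $w_c^X>D_c$, delete one such $c$ from $X$.
> 3. Return $X$, called the *core*.

**Lemma 2.** *The core is safe and contains every safe panel.*

*Proof.* Safety is the stopping condition. Let $W$ be safe. As long as $W\subseteq X$, each $c\in W$ has $w_c^X\le w_c^W\le D_c$. Hence no member of $W$ is ever deleted. ∎

The core thus serves every customer whom any bribery-proof panel can serve.

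Fix a run of the algorithm. From now on, $V$ is the core, $S=C\setminus V$, and $f(k)=|N(k)\cap V|$. The set of unserved customers is $U=\{k:f(k)=0\}\subseteq S$. For $c\in S$ and $k\in N(c)$, let $\rho(k,c)$ be the value of $|N(k)\cap X|$ just before $c$ is deleted.

**Lemma 3.**

*(a) Every $c\in S$ satisfies*
$$D_c<\sum_{k\in N(c)}\frac1{\rho(k,c)}.\tag{1}$$

*(b) For fixed $k$, as $c$ ranges over $N(k)\cap S$, the number $\rho(k,c)$ takes each of the values $f(k)+1,\dots,\deg(k)$ exactly once. In particular, $\rho(k,c)\ge2$ if $k\in V$.*

*(c) At a uniform price $D$, we have $|S|\le nH/D$.*

*Proof.* Part (a) is the deletion rule. For (b), each deletion in $N(k)$ lowers $|N(k)\cap X|$ by one, and $f(k)\ge1$ when $k\in V$. For (c), sum (1) over $S$. By (b), each $k$ contributes at most $H$. ∎

## 4 Bribes under complete panels

We now require everyone to be served. We bound the price first in terms of the degrees, and then in terms of the population.

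### 4.1 All served, bounded degree

The coefficient of $\deg(c)$ in the sufficient price can be made arbitrarily small, in exchange for an additive constant.

**Proposition 4.** *Let $t\ge1$ be real. If $D_c\ge t/2+\deg(c)/t$ for all $c$, then the core is complete.*

*Proof.* Let $B=\{c\in S:f(c)<t\}$. Since $U\subseteq B$, it suffices to show that $B$ is empty. We first claim that every $k\in B$ satisfies
$$\sum_{f(k)<r\le t}\Big(\frac1r-\frac1t\Big)\le\frac{t-f(k)}2.\tag{2}$$
If $f(k)\ge1$, there are at most $t-f(k)$ terms, each at most $1/2$. If $f(k)=0$, put $m=\lfloor t\rfloor\ge t/2$. The sum is then $H_m-m/t\le(m+1)/2-1/2\le t/2$.

Now take $c\in B$ and subtract $1/t$ from each term of (1). This gives
$$\frac t2<\sum_{k\in N(c)}\Big(\frac1{\rho(k,c)}-\frac1t\Big).$$
The $f(c)$ terms with $k\in V$ are at most $1/2$ each. The terms with $k\in S\setminus B$ are negative, because $\rho(k,c)>f(k)\ge t$. Therefore
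$$\frac{t-f(c)}2<\sum_{k\in N(c)\cap B}\Big(\frac1{\rho(k,c)}-\frac1t\Big)^+.$$
Suppose $B\ne\emptyset$ and sum over $c\in B$. By Lemma 3(b) and (2), the right side is at most $\sum_{k\in B}(t-f(k))/2$. This equals the left side, contradicting the strict inequality. ∎

The best choice of $t$ gives the optimal uniform price up to an additive constant.

**Theorem 5.** *Every network with degrees at most $\Delta$ has $\mathrm{price}(E)\le\sqrt{2\Delta}$. For every $\Delta\ge5$, some tree with degrees at most $\Delta$ has $\mathrm{price}(E)>\sqrt{2\Delta}-3$.*

*Proof.* The upper bound is Proposition 4 with $t=\sqrt{2\Delta}$.

For the lower bound, put $D=\sqrt{2\Delta}-3>0$, $m=\lceil2D\rceil$ and $a=\lceil(D+1)^2/2\rceil$. Let $T_m$ be a root with $m$ leaves. For $j=m-1,\dots,0$, let $T_j$ be a root whose children are $j$ leaves and the roots of $a$ disjoint copies of $T_{j+1}$. The network is $T_0$. Its degrees are at most
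$$a+m+1<\frac{D^2+6D+7}2<\frac{(D+3)^2}2=\Delta.$$

Let $W$ be safe at price $D$. We show by downward induction on $j$ that $W$ contains no root of a copy of $T_j$. Suppose such a root $c$ is in $W$. Each of its leaves contributes at least $1/2$ to $w_c^W$, and $c$ itself contributes a positive amount. For $j=m$ this gives $w_c^W>m/2\ge D$, a contradiction.

For $j<m$, each of the $a$ other children $k$ of $c$ has $|N(k)\cap W|\le j+2$. Indeed, by induction only $c$ and the $j+1$ leaves of $k$ can belong to this set. By the inequality of arithmetic and geometric means,
$$w_c^W>\frac j2+\frac a{j+2}\ge\sqrt{2a}-1\ge D,$$
again a contradiction.

The neighbourhood of the root of $T_0$ consists entirely of such roots, so that customer is unserved. ∎

### 4.2 All served, arbitrary degree

Theorem 5 gives $\mathrm{price}(E)\le\sqrt{2n}$, but its trees are far too large to match this bound. To force many deletions with few customers, we use the same voters repeatedly.

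**Definition 3.** Let $D$ be a positive integer, $X$ a set of customers, and $b:X\to\{1,2,\dots\}$. A *ladder* over $X$ with *base* $b$ and *height* $R$ is a set $Y$ of new customers, built as follows. For each integer $2\le r\le R$, let $X_r=\{k\in X:b(k)<r\}$. Choose $\lfloor|X_r|/(rD)\rfloor$ disjoint blocks of size $rD$ in $X_r$. For each block, add to $Y$ a customer of *level* $r$ adjacent to the members of that block.

**Lemma 6.** *Suppose a network contains a ladder $Y$ over $X$, with no further edges between $X$ and $Y$. Let $W$ be safe at price $D$, and suppose $|(N(k)\setminus Y)\cap W|\le b(k)$ for all $k\in X$. Then $W\cap Y=\emptyset$.*

*Proof.* Otherwise take $c\in W\cap Y$ of maximum level $r$. A member $k$ of its block has at most one neighbour in $Y$ at each of the levels $b(k)+1,\dots,r$, and none at lower levels. Hence $|N(k)\cap W|\le r$. The block thus contributes at least $D$ to $w_c^W$. Since $c$ itself contributes a positive amount, $W$ is not safe. ∎

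**Theorem 7.** *Let $\gamma=\sum_{r\ge2}r^{-2}=\pi^2/6-1$. The maximum price over networks with $n$ customers satisfies*
$$(\gamma n)^{1/3}-O(\log n)\ \le\ \max_E\mathrm{price}(E)\ \le\ (\gamma n)^{1/3}+O(n^{1/6}\log n).$$

*Proof.* **Lower bound.** Let $D\ge2$ be an integer. Take a set $X$ of
$$M=\Big\lceil\frac{D(D+1)^2}{\gamma-1/D}\Big\rceil$$
pairwise non-adjacent customers. Add a ladder $Y$ over $X$ with base $1$ and height $D$, and one customer $z$ adjacent to all of $Y$.

Let $W$ be safe at price $D$. By Lemma 6, $W\cap Y=\emptyset$. A customer of level $r$ therefore sees at most $rD+1\le r(D+1)$ voters. If $z\in W$, then, using $\sum_{r>D}r^{-2}<1/D$,
$$w_z^W>\sum_{r=2}^D\frac{M/(rD)-1}{r(D+1)}\ge\frac{M(\gamma-1/D)}{D(D+1)}-1\ge D.$$
So $z\notin W$, and $z$ is unserved.

The network has at most $M(1+H_D/D)+1=(D+O(\log D))^3/\gamma$ customers. We can therefore take $D=(\gamma n)^{1/3}-O(\log n)$ and add isolated customers to reach $n$.

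**Upper bound.** Put $x=(\gamma n)^{1/3}$ and $t=2H\sqrt x$. Suppose that the core at a uniform price $D\ge x$ is incomplete. Then $B=\{c\in S:f(c)<t\}$ is non-empty. Define
$$Z=\sum_{k\in S\setminus B}\frac1{f(k)}.$$
Consider (1) for $c\in B$. The terms with $k\in V$ total at most $t/2$, and those with $k\in S\setminus B$ total at most $Z$. By Lemma 3(b), the terms with $k\in B$ total at most $H$ on average over $c\in B$. Hence
$$D<t/2+Z+H.\tag{3}$$

It remains to bound $Z$. For $c\in S$, split the right side of (1) as $p(c)+q(c)$, where $p(c)$ collects the terms with $k\in V$ and $q(c)$ those with $k\in S$. Since $p(c)\ge(D-q(c))^+$, we have
$$D^2\le p(c)^2+2Dq(c).\tag{4}$$
The sum $p(c)$ has $f(c)$ terms. By Cauchy–Schwarz and Lemma 3(b),
$$\sum_{c\in S\setminus B}\frac{p(c)^2}{f(c)}\le\sum_{k\in V}\ \sum_{c\in N(k)\cap S}\frac1{\rho(k,c)^2}\le\gamma n.$$
Lemma 3 also gives $\sum_{c\in S}q(c)\le|S|H\le nH^2/D$. Divide (4) by $f(c)$ and sum over $S\setminus B$, where $f(c)\ge t$. We obtain
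$$D^2Z\le\gamma n+2nH^2/t.$$
As $D\ge x$ and $n<2x^3$, it follows that $Z\le x+4xH^2/t=x+2H\sqrt x$. Then (3) gives $D<x+(3\sqrt x+1)H$. So the core is complete at price $x+(3\sqrt x+1)H$. ∎

By contrast, $\mathbb O$-rating is bribery-proof at price $1$ when everyone votes [Grandi and Turrini, 2016]. Personalisation can therefore raise the necessary price by a factor of order $n^{1/3}$, even with the most favourable set of voters.

## 5 Boundaries of bribery-proofness

The lower bounds above each rest on a single unserved customer, and a site might accept that loss. We now determine how the loss grows as the price falls.

Let $\nu(n,D)$ be the maximum, over networks with $n$ customers, of the least number left unserved by a bribery-proof panel at uniform price $D$. It is non-increasing in $D$. By Lemma 2, it is the largest possible value of $|U|$.

### 5.1 Upper bounds

For $\kappa\ge1$, put $A=\kappa+1+\sqrt{\kappa^2+2\kappa}$. Then
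$$(A-1)^2=2\kappa A,\qquad\varphi(\kappa)=\frac1{1+(\kappa-1)A}.\tag{5}$$

**Proposition 8.** *At uniform price $D=\kappa H+1$ with $\kappa\ge1$, we have $|U|\le\varphi(\kappa)n$.*

*Proof.* For $\alpha\in[0,1]$, let $g(\alpha)=(A(1-\alpha)-1)^+/\kappa$. This function is non-increasing and at most $A$. By (5), $\int_0^1g=(A-1)^2/(2\kappa A)=1$. Put $\alpha_r=H_r/H$, and define
$$y_c=A\quad(c\in U),\qquad y_c=g(\alpha_{f(c)})\quad(c\in S\setminus U).$$

For each $c\in S$, discard from (1) the terms with $k\in V$ and $\rho(k,c)>f(c)$. There are at most $f(c)$ of them, so they total at most $1$. The remaining terms total more than $\kappa H$. Multiply by $y_c$, sum over $c\in S$, and group the terms by $k$, using Lemma 3(b).

- Let $k\in V$. A remaining term with $\rho(k,c)=r$ has $c\notin U$ and $r\le f(c)$, so $y_c\le g(\alpha_r)$. The contribution of $k$ is at most
$$\sum_{r=1}^n\frac{g(\alpha_r)}r=H\sum_{r=1}^ng(\alpha_r)(\alpha_r-\alpha_{r-1})\le H.$$
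- Let $k\in S$. Its contribution is at most $A(H-H_{f(k)})=AH(1-\alpha_{f(k)})$.

Dividing by $H$, we get
$$\kappa A|U|+\sum_{c\in S\setminus U}\kappa g(\alpha_{f(c)})\le|V|+A|U|+\sum_{c\in S\setminus U}A(1-\alpha_{f(c)}).$$
Since $A(1-\alpha)-\kappa g(\alpha)\le1$, this yields
$$(\kappa-1)A|U|\le|V|+|S\setminus U|=n-|U|.$$
The claim follows from (5). ∎

For polynomially large prices we can discard more terms.

**Proposition 9.** *Let $n\ge2$, and let the uniform price be $D=\theta H$ with $1\le\theta\le n^{1/3}$. Put $Q=n/\theta^3$. Then*
$$|U|\le\frac n{(D-\theta)^2}\Big(\frac{\ln^2Q}2+\frac{H^2}\theta\Big).$$

*Proof.* For $k\in S$, let $\lambda(k)=\sum_{f(k)<r\le\theta Q}1/r$, which is at most $H$. Put $\Lambda=\sum_{k\in S}\lambda(k)$.

If $c\in U$, then $N(c)\subseteq S$, and $|S|\le n/\theta$ by Lemma 3(c). So the terms of (1) with $\rho(k,c)>\theta Q$ total at most $n/(\theta^2Q)=\theta$. Summing the other terms over $c\in U$ gives
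$$(D-\theta)|U|\le\Lambda.$$

Next, for each $c\in S$, start again from (1) and discard the terms with $k\in V$ and $\rho(k,c)>f(c)/\theta$. These total at most $\theta$. Multiply by $\lambda(c)$, sum over $c\in S$, and group by $k$.

Each $k\in S$ contributes at most $H^2$. If $k\in V$, a remaining term with $\rho(k,c)=r\ge2$ has $f(c)\ge\theta r$, and hence $\lambda(c)\le(\ln(Q/r))^+$. So $k$ contributes at most
$$\sum_{r\ge2}\frac{(\ln(Q/r))^+}r\le\int_1^Q\frac{\ln(Q/r)}r\,dr=\frac{\ln^2Q}2.$$
Thus $(D-\theta)\Lambda\le\frac n2\ln^2Q+nH^2/\theta$. Combining the two inequalities completes the proof. ∎

### 5.2 Matching networks

We match both bounds by stacking ladders. Fix $\beta\in(0,1]$ and an integer $J\ge2$. Let $M$ and $D$ be positive integers with $\ell=\ln(M/D^3)\ge1$. The *tower* consists of the following layers, with no other edges.

- $L_0$ is a set of $M$ pairwise non-adjacent customers.
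- $L_1$ is a ladder over $L_0$ with base $1$ and height $e^{\beta\ell}$.
- $L_2$ is a ladder over $L_1$ with height $De^\ell$, where a member of $L_1$ of level $r$ has base $rD$.
- For $2\le j<J$, $L_{j+1}$ is a ladder over $L_j$ with base $1$ and height $|L_j|/D$.

**Lemma 10.** *Every panel of the tower that is safe at price $D$ leaves all of $L_2\cup\dots\cup L_J$ unserved. Moreover,*
$$|L_1|=\frac MD\big(\beta\ell+O(1)\big),\qquad|L_2|=\frac M{D^2}\Big(\big(\beta-\tfrac{\beta^2}2\big)\ell^2+O(\ell)\Big),$$
*and for $2\le j<J$ with $|L_j|\ge D$,*
$$|L_{j+1}|=\frac{|L_j|}D\Big(\ln\frac{|L_j|}D+O(1)\Big).$$

*Proof.* Let $W$ be safe. Lemma 6 gives $W\cap L_1=\emptyset$. A member of $L_1$ of level $r$ then sees at most $rD$ voters outside $L_2$, so Lemma 6 gives $W\cap L_2=\emptyset$. Inductively, for $2\le j<J$, a member of $L_j$ sees no voter outside $L_{j+1}$, and so $W\cap L_{j+1}=\emptyset$. Hence $W\subseteq L_0$, and only members of $L_0\cup L_1$ can be served.

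Consider a ladder with base $1$ over $m$ customers. If $1\le y\le m/D$ and $y$ does not exceed the height, the number of customers of level at most $y$ is
$$\sum_{2\le r\le y}\Big\lfloor\frac m{rD}\Big\rfloor=\frac mD\big(\ln y+O(1)\big).$$
This gives the formulas for $|L_1|$ and $|L_{j+1}|$. It also shows that, for $D<s\le De^\ell$, the number of members of $L_1$ with base less than $s$ is
$$\frac MD\big(\min\{\ln(s/D),\beta\ell\}+O(1)\big).$$
For $s\le D$ there are none. Divide by $sD$, round down, and sum over $s$. Rounding loses at most $De^\ell=M/D^2$ in total. Comparison with an integral then gives
$$|L_2|=\frac M{D^2}\Big(\int_0^\ell\min\{u,\beta\ell\}\,du+O(\ell)\Big),$$
and the integral equals $(\beta-\beta^2/2)\ell^2$. ∎

**Theorem 11.** *Let $n\to\infty$, with uniform price $D=D(n)>0$.*

*(i) If $D/\ln n\to\kappa<\infty$, then $\nu(n,D)/n$ tends to $1$ for $\kappa\le1$ and to $\varphi(\kappa)$ for $\kappa\ge1$.*

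*(ii) If $D/\ln n\to\infty$ and $D\le n^{1/3-\delta}$ for a fixed $\delta>0$, then*
$$\nu(n,D)=(1+o(1))\,\frac{n\ln^2(n/D^3)}{2D^2}.$$

*Proof.* In the lower bounds we may round $D$ up to an integer, by monotonicity.

(i) Suppose first that $\kappa>1$. The upper bound follows from Proposition 8 and the continuity of $\varphi$.

For the lower bound, take a tower with $\beta=1-1/A$, fixed $J$ and $M=\Theta(n)$. Put $\eta=\beta-\beta^2/2$. Since $\ell\sim\ln n$, Lemma 10 gives $|L_1|\sim M\beta/\kappa$ and $|L_j|\sim M\eta/\kappa^j$ for $2\le j\le J$. For any fixed $\varepsilon\in(0,1)$, we can thus choose $M$ so that the tower has $(1-\varepsilon+o(1))n$ customers, and add isolated customers to reach $n$. Letting $\varepsilon\to0$ and $J\to\infty$ gives
$$\liminf\frac{\nu(n,D)}n\ge\frac{\eta/(\kappa(\kappa-1))}{1+\beta/\kappa+\eta/(\kappa(\kappa-1))}=\frac1{1+(\kappa-1)(\kappa+\beta)/\eta}.$$
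By (5), $\kappa+1=(A+A^{-1})/2$, so $\kappa+\beta=(A-A^{-1})/2$. Also $\eta=(1-A^{-2})/2$. Hence $(\kappa+\beta)/\eta=A$, and the lower bound equals $\varphi(\kappa)$.

The case $\kappa\le1$ follows from monotonicity in $D$, because $\varphi(\kappa')\to1$ as $\kappa'\downarrow1$.

(ii) In Proposition 9 we have $\theta\to\infty$ and $D-\theta\sim D$. Since $\ln(n/D^3)\ge3\delta\ln n$, we also have $\ln Q\sim\ln(n/D^3)$ and $H^2/\theta=o(\ln^2Q)$. This proves the upper bound.

For the lower bound, take $\beta=1$, $J=2$ and $M=\lfloor(1-\varepsilon)n\rfloor$. As $\ell/D\to0$, the layers $L_1$ and $L_2$ have $o(n)$ members, so the tower can be padded to $n$ customers. It leaves at least $|L_2|\sim M\ell^2/(2D^2)$ of them unserved, and $\ell\sim\ln(n/D^3)$. Let $\varepsilon\to0$. ∎

## 6 Conclusive remarks

Choosing the voters improves Grandi and Turrini's linear condition, and we have determined by how much. In the worst case, with a uniform price and a fully informed owner, there are two thresholds. A price of about $\ln n$ is needed before a bribery-proof $\mathbb P$-rating can serve any constant fraction of the customers. A price of about $0.864\,n^{1/3}$ is needed to serve them all. Algorithm 1 attains both thresholds, and no other choice of voters does better.

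Three questions remain open. The first is the second-order term in Theorem 7. The second is how much a site gains by drawing its panel at random and keeping it secret. The third concerns several restaurants competing for the same customers, where an owner also profits from lowering a rival's rating.
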